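# The Limits of Muon-Type Methods on Matrix Quadratics: An Inverse-Curvature Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Hessian blocks of language models are close to sums of a few Kronecker products, and this structure has been used to explain Muon's advantage. We determine what it can buy on quadratic models of $d\times d$ layers with a Gaussian gradient. We consider all programs built from matrix sums, products, transposes and inverses, with the Hessian known in advance. They include K-FAC and Muon with Newton–Schulz iterations, but not the entrywise operations of Adam or SOAP.

First, for every Hessian, the depth (number of sequential operations) needed to approximate the minimizer is the logarithm of the approximate Kronecker rank of the *inverse* Hessian, up to constant factors and a term logarithmic in the accuracy.

Second, there is a sharp threshold. With two symmetric Kronecker terms, or a few commuting ones, the number of operations needed for relative loss $\varepsilon$ is polylogarithmic in the condition number $\kappa$. With three terms, the optimal depth can be $\Theta(\min\{\sqrt\kappa\log(1/\varepsilon),\log d\})$. In exponentially large dimension, no such program then beats classical acceleration by more than a constant factor. The same threshold separates two Kronecker-coupled layers from three. With a logarithmic loss, the lower bound also covers exact orthogonalization and Shampoo on runs with bounded norms and inverses.

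## 1 Introduction

Muon (Jordan et al., 2024), Shampoo (Gupta et al., 2018) and K-FAC (Martens and Grosse, 2015) multiply, invert and orthogonalize whole matrices. On certain quadratics whose Hessian is one Kronecker product, such operations remove the dependence on the condition number (Ma et al., 2026).

Real Hessians are less simple. Wang et al. (2026) find that attention blocks need several Kronecker terms, and that the factors share an eigenbasis only approximately. Most of the directional sharpness they measure also comes from cross-layer blocks. Their theory treats one layer with an exactly shared eigenbasis. This leaves two questions.

> 1. *Which property of a Hessian decides whether matrix operations can minimize its quadratic model in few sequential steps?*
> 2. *Is a small number of Kronecker terms, within a layer or across layers, enough?*

Theorem 1 answers the first question for every Hessian, when the gradient is Gaussian. A program of depth $D$, however nonlinear, is essentially no more accurate than one linear preconditioner with exponentially many Kronecker terms in $D$. Conversely, a preconditioner with $q$ terms can be applied in depth about $\log_2q$. The relevant quantity is therefore the approximate Kronecker rank of the inverse Hessian. Equivalently, it is the numerical rank of the Newton step for a random rank-one gradient.

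The answer to the second question is no. Two terms, commuting terms and two layers are all easy (Theorem 3). Three terms or three layers can force depth $\Omega(\sqrt\kappa\log(1/\varepsilon))$ (Theorem 4). This holds for every learning-rate and momentum schedule, and after unlimited preprocessing of the Hessian. Our three-term example scores above $0.99$ on both diagnostics that Wang et al. use to test Kronecker structure.

This lower bound needs a dimension exponential in the depth, as any depth lower bound in our model must. In polynomial dimension, we show that preconditioners with up to $\sqrt d$ Kronecker terms can fail to improve the condition number by more than a factor $O(\log^2d)$ (Theorem 5).

> On quadratics with a Gaussian gradient, shallow matrix programs need the inverse Hessian to have low Kronecker rank. Low Kronecker rank of the Hessian stops guaranteeing this at three terms.

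## 2 Related Work

**Muon on quadratics.** Wang et al. (2026) compare Muon with gradient descent under a two-level spectrum and an aligned gradient. Ma et al. (2026) prove condition-free rates when the dynamics decouple into scalar recursions. Gonon et al. (2026) show that one-step advantages need not accumulate. Du and Su (2026) give a problem on which Muon is slow but an input preconditioner is fast. Our lower bound permits any such preconditioner.

**Query lower bounds.** A method that sees only gradients can be defeated by hiding a vector problem in one row of the parameter, and then applying a matrix–vector lower bound (Dereziński et al., 2026). That obstruction is a lack of information, and it disappears once the Kronecker factors are known. Ours does not.

**Kronecker preconditioning and matrix equations.** Two-term matrix equations have fast direct solvers (Bartels and Stewart, 1972), and Kronecker sums have inverses of low approximate Kronecker rank (Grasedyck, 2004). Commuting factors allow entrywise division in a common eigenbasis, as in EKFAC (George et al., 2018). No comparable general method is known for three terms (Simoncini, 2016), although special cases have low-rank solutions (Benner and Breiten, 2013). Martens and Grosse (2015) likewise note the lack of an efficient inverse for a matrix of Kronecker blocks. Li (2026) studies obstructions for a single Kronecker metric. We know of no earlier lower bound for general nonlinear matrix iterations with known factors.

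**Techniques we borrow.** Rank arguments for noncommutative formulas are due to Nisan (1991) and, with division, to Hrubeš and Wigderson (2015). They concern exact computation, whereas we need approximation on a random input. Concentration through low-rank perturbations appears in Guntuboyina and Leeb (2009). Our fourth-moment bound is a case of the iterated noncommutative Khintchine inequality (Haagerup and Pisier, 1993). The hard Hessian combines the chain of Nesterov (2004), a clock construction (Kitaev et al., 2002) and the inner-product matrix of communication complexity. The rational approximation follows Newman (1964).

## 3 Preliminaries

For a positive definite operator $\mathcal H$ on $\mathbb R^{d\times d}$, the quadratic model, its minimizer and the relative loss are

$$
\mathcal Q(Y)=-\langle G,Y\rangle+\tfrac12\langle Y,\mathcal H[Y]\rangle,\qquad Y^\star=\mathcal H^{-1}[G],\qquad \operatorname{err}(Y)=\frac{\mathcal Q(Y)-\mathcal Q(Y^\star)}{\mathcal Q(0)-\mathcal Q(Y^\star)}.
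$$

In all probabilistic statements, $G$ has independent $N(0,1/d)$ entries. In particular, it has full rank.

**A matrix program** is a directed acyclic graph whose leaves are $G$ or constant matrices. Its gates compute $X+X'$, $XX'$, $X^\top$ or $X^{-1}$. The constants may have any size and may depend arbitrarily on $\mathcal H$. The *size* is the number of gates, and the *depth* is the length of the longest path. A run that inverts a singular matrix counts as a failure.

**A menu** is a set of at most $2^{\sqrt d}$ programs. Our lower bounds hold for all members at once, so a method may choose one after seeing $G$. This covers normalizations, line searches and tuned hyperparameters that occupy at most $\sqrt d$ bits in total.

**Muon** uses the updates
$$
M_t=\mu_tM_{t-1}+\nabla\mathcal Q(Y_t),\qquad Y_{t+1}=Y_t-\eta_tO_t,
$$
where $O_t$ approximates the polar factor of $M_t$ by $k\ge1$ Newton–Schulz iterations. If $\mathcal H$ has $r$ Kronecker terms, then $T$ steps have depth $O(T(k+\log r))$. Weight decay, Nesterov momentum and K-FAC preconditioning change only the constant.

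**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_4$ for the operator, Frobenius and Schatten-4 norms. Operators on $\mathbb R^{d\times d}$ are viewed as $d^2\times d^2$ matrices. For a matrix $A$ and operators $\mathcal A,\mathcal B$, put

$$
|A|=\|A\|_F/\sqrt d,\qquad (\mathcal A,\mathcal B)=\operatorname{tr}(\mathcal A^\top\mathcal B)/d^2,\qquad |\mathcal A|=(\mathcal A,\mathcal A)^{1/2}.
$$

A *term* is an operator $X\mapsto AXB$ or $X\mapsto AX^\top B$. Every operator is a sum of $d^2$ terms. The letters $c,C$ denote positive absolute constants, which we do not optimize.

## 4 Main Results

### 4.1 The Inverse Hessian Determines the Depth

Let $u,v$ be independent uniform unit vectors in $\mathbb R^d$. For an operator $\mathcal K$, define

$$
e_q(\mathcal K)=\inf\{|\mathcal K-\mathcal P|:\mathcal P\text{ is a sum of at most }q\text{ terms}\},\qquad
t_p(\mathcal K)^2=\mathbb E\sum_{i>p}\sigma_i\big(\mathcal K[uv^\top]\big)^2 .
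$$

The case of interest is $\mathcal K=\mathcal H^{-1}$, with the Hessian scaled so that $\mathcal H\succeq I$.

**Theorem 1.** *Let $\mathcal K$ be any operator on $\mathbb R^{d\times d}$ with $\|\mathcal K\|\le1$. Let $D\ge0$ be an integer, $0<\tau\le1/2$, and $q=(2^D/\tau)^C$.*

- ***Lower bound.*** *For every menu of programs of depth at most $D$, with probability at least $1-\tau$ all members $F$ satisfy*
$$|F(G)-\mathcal K[G]|\ge e_q(\mathcal K)-\tau.$$
- ***Upper bound.*** *For every integer $p\ge1$, programs of depth $\lceil\log_2p\rceil+3$ attain root-mean-square error arbitrarily close to $e_p(\mathcal K)$.*
- ***Rank-one test.*** *For $p=2^D$, we have $e_q(\mathcal K)-\tau\le t_p(\mathcal K)\le e_p(\mathcal K)$.*

There is no assumption on the spectrum, the eigenvectors or the dimension. Let $q(\tau)$ be the least positive integer $q$ with $e_q<\tau$. Depth $\lceil\log_2q(\tau)\rceil+3$ suffices for root-mean-square error $\tau$. Reaching error below $\tau$ with probability above $\tau$ requires depth at least
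$$
C^{-1}\log_2q(2\tau)-\log_2(1/\tau).
$$

The third part makes this quantity measurable. One solves $\mathcal H[Y]=uv^\top$ for random $u,v$ and inspects the singular values of $Y$.

### 4.2 Exact Orthogonalization Saves Only a Logarithmic Factor on Bounded Runs

A *spectral program* may use two more gates:

- $S\mapsto S^{-\alpha}$, for symmetric positive definite $S$ and $0<\alpha<1$;
- $X\mapsto(\operatorname{tr}X/\dim X)\,I$.

These gates give exact polar factors, Shampoo's roots, norms and exact line search in constant depth. For $\Gamma\ge2$, a run is *$\Gamma$-bounded* if all its matrices have norm at most $\Gamma$, and every argument of an inverse or a root has least singular value at least $1/\Gamma$.

**Proposition 2.** *Consider a spectral program of depth $D\ge1$. Let $0<\zeta<1$ and $\ell=2+D\log\Gamma+\log(1/\zeta)$. There are $2^{O(2^D\ell)}$ matrix programs of depth $O(D\log\ell)$ such that, on every $\Gamma$-bounded run, one of them reproduces the output within $\zeta$ in operator norm.*

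The depth depends on $\Gamma$ only through $\log\log\Gamma$, so extremely ill-conditioned runs are allowed.

## 5 A Case Study of Hessians with Few Kronecker Terms

### 5.1 Structured Quadratic Model

The two structural assumptions of Wang et al. (2026) are as follows.

**Assumption 1 (Low Kronecker rank).** $\mathcal H[Y]=\sum_{k=1}^rA_kYB_k$ with symmetric $A_k,B_k$.

**Assumption 2 (Simultaneous diagonalization).** The $A_k$ commute with one another, and so do the $B_k$.

They test the first by the fraction $\xi(r)$ of squared Frobenius norm captured by the best $r$ Kronecker products. They test the second by the largest fraction $\eta_{\rm sd}$ of a factor family's squared Frobenius norm that one orthogonal basis puts on the diagonal. Their values of $\eta_{\rm sd}$ are $0.892$ and $0.845$.

We also consider *Kronecker-coupled layers*. Here $Y$ is a tuple of $d\times d$ matrices, and each within-layer or cross-layer block of $\mathcal H$ has the form $X\mapsto AXB$. Programs then have one input and one output per layer. The Gaussian gradients of different layers are independent.

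### 5.2 Theoretical Results

The first result shows that the classically tractable cases remain easy in our model, even without entrywise division.

**Theorem 3.** *Let $\mathcal H\succ0$ have condition number at most $\kappa$, where $\kappa\ge2$, and let $0<\varepsilon\le1/2$. Under Assumptions 1 and 2, a matrix program of size*
$$O\big(r\log(r\kappa)\log\kappa\,\log(1/\varepsilon)\big)$$
*achieves $\operatorname{err}\le\varepsilon$ for every $G\neq0$. The same bound holds with $r=2$ under Assumption 1 alone, and for two Kronecker-coupled layers.*

**Theorem 4.** *Let $\kappa\ge C$, and let $d\ge C$ be a power of two. There are positive definite Hessians with condition number at most $\kappa$, one of each of the following forms.*

- ***(a) Three terms.*** *$\mathcal H[Y]=Y-EYE-NYN'$ with symmetric $E,N,N'$. It has $\xi(1)>0.99$, and both $\{I,E,N\}$ and $\{I,E,N'\}$ have $\eta_{\rm sd}>0.99$.*
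- ***(b) Positive factors.*** *Assumption 1 holds with $r=5$ and positive semidefinite factors.*
- ***(c) Three layers.*** *There are three Kronecker-coupled layers. Every within-layer block is the identity, and only adjacent layers interact.*

*Each of them satisfies the following for every $0<\varepsilon\le c$, where $L=\min\{\sqrt\kappa\log(1/\varepsilon),\log d\}$.*

1. *For every menu of depth at most $cL$, with probability at least $0.99$ all members have $\operatorname{err}>\varepsilon$.*
2. *For every spectral program of depth at most $cL/\log(L+\log\Gamma)$, the probability of a $\Gamma$-bounded run with $\operatorname{err}\le\varepsilon$ is at most $0.02$.*

Part 1 is tight up to constants. Chebyshev iteration has size $O(\sqrt\kappa\log(1/\varepsilon))$ on these Hessians, and expanding $\mathcal H^{-1}$ into $O(d^2)$ terms gives depth $O(\log d)$.

In particular, Muon with $k$ Newton–Schulz iterations needs $\Omega(L/k)$ steps, whatever its schedule and its Kronecker-product preconditioners. Form (b) is a weighted least-squares problem with five groups of data. Form (c) shows that cross-layer curvature alone can cause the whole difficulty.

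**Theorem 5.** *Let $d$ be a power of two and $C\le\kappa\le d^{1/4}$. There is a Hessian of form (a), with condition number at most $\kappa$, such that*
$$
\frac{\lambda_{\max}(\mathcal P\mathcal H)}{\lambda_{\min}(\mathcal P\mathcal H)}\ge\frac{c\,\kappa}{\log^2d}
$$
*for every self-adjoint positive definite $\mathcal P$ that is a sum of at most $\sqrt d$ terms.*

### 5.3 Proof Sketch

**Depth limits rank.** Flipping the sign of one singular pair of $G$ preserves its law. It changes the output of a depth-$D$ program by a matrix of rank at most $2^D$. After the output's singular values are clipped, this change has bounded nuclear norm, however unstable the program is.

Now remove the leading Kronecker terms from $\mathcal H^{-1}$. The remainder sends a random rank-one matrix to a matrix of small operator norm. By duality of the two norms, the clipped output is almost uncorrelated with the remainder.

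**Three terms create rank.** Index rows and columns by bit strings. Let $\mathcal T$ multiply entry $(x,y)$ by $(-1)^{x_1y_1}$ and then rotate both strings. Each application doubles the rank of a flat rank-one matrix. We build a Hessian whose inverse contains $\mathcal T^k$ with weight about $e^{-Ck/\sqrt\kappa}$. Accuracy $\varepsilon$ then requires powers up to $k\asymp\sqrt\kappa\log(1/\varepsilon)$, and hence rank $2^k$. A Schur complement reduces the construction to three terms or three layers.

## 6 Conclusion

For quadratics with a Gaussian gradient, the depth needed by matrix programs is governed by the Kronecker rank of the inverse Hessian. Exactly commuting factors keep this rank small. Three general terms or three coupled layers need not, and high Frobenius-energy scores do not rule out the hard case.

We have not treated entrywise nonlinearities, gradient noise or changing Hessians. We also do not claim that real networks resemble the hard instances, although the rank-one test offers a way to check. It remains open whether the $\sqrt\kappa$ bound holds for program *size* in polynomial dimension.

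## References

- Bartels, R. and Stewart, G. (1972). Solution of the matrix equation AX + XB = C. *Commun. ACM*.
- Benner, P. and Breiten, T. (2013). Low rank methods for a class of generalized Lyapunov equations and related issues. *Numer. Math.*
- Dereziński, M., Epperly, E. and Meyer, R. (2026). The matrix-vector complexity of Ax = b. arXiv:2602.04842.
- Du, Z. and Su, W. (2026). The Newton-Muon optimizer. arXiv:2604.01472.
- George, T. et al. (2018). Fast approximate natural gradient descent in a Kronecker-factored eigenbasis. *NeurIPS*.
- Gonon, A., Muşat, A.-A. and Boumal, N. (2026). Insights on Muon from simple quadratics. arXiv:2602.11948.
- Grasedyck, L. (2004). Existence and computation of low Kronecker-rank approximations for large linear systems of tensor product structure. *Computing*.
- Guntuboyina, A. and Leeb, H. (2009). Concentration of the spectral measure of large Wishart matrices with dependent entries. *Electron. Commun. Probab.*
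- Gupta, V., Koren, T. and Singer, Y. (2018). Shampoo: Preconditioned stochastic tensor optimization. *ICML*.
- Haagerup, U. and Pisier, G. (1993). Bounded linear operators between C\*-algebras. *Duke Math. J.*
- Hrubeš, P. and Wigderson, A. (2015). Non-commutative arithmetic circuits with division. *Theory Comput.*
- Jordan, K. et al. (2024). Muon: An optimizer for hidden layers in neural networks.
- Kitaev, A., Shen, A. and Vyalyi, M. (2002). *Classical and Quantum Computation*.
- Li, Z. (2026). Structured preconditioning in affine-invariant geometry: Projection, certificates, and Kronecker separation. arXiv:2607.12286.
- Ma, J., Huang, Y., Chi, Y. and Chen, Y. (2026). Preconditioning benefits of spectral orthogonalization in Muon. arXiv:2601.13474.
- Martens, J. and Grosse, R. (2015). Optimizing neural networks with Kronecker-factored approximate curvature. *ICML*.
- Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*.
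- Newman, D. (1964). Rational approximation to |x|. *Michigan Math. J.*
- Nisan, N. (1991). Lower bounds for non-commutative computation. *STOC*.
- Simoncini, V. (2016). Computational methods for linear matrix equations. *SIAM Rev.*
- Van Loan, C. and Pitsianis, N. (1993). Approximation with Kronecker products.
- Wang, S., Zhang, F., Li, J., Bergemann, D. and Yang, Z. (2026). Why Muon outperforms Adam: A curvature perspective. arXiv:2606.04662.

## A Proof of Theorem 1

We use three standard facts.

- **(F1)** If $\|\mathcal K\|\le1$, then $\Pr(\|\mathcal K[G]\|>3)\le e^{-d/2}$. Indeed, adding a suitable independent centered Gaussian to $\mathcal K[G]$ gives the law of $G$. Hence $\mathbb E\|\mathcal K[G]\|\le\mathbb E\|G\|\le2$, and Gaussian concentration applies.
- **(F2)** The form $\langle\mathcal A[G],\mathcal B[G]\rangle$ has mean $d\,(\mathcal A,\mathcal B)$ and variance at most $2\|\mathcal A\|^2\|\mathcal B\|^2$. Also $\mathbb E\langle\mathcal A[uv^\top],\mathcal B[uv^\top]\rangle=(\mathcal A,\mathcal B)$.
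- **(F3)** For uniform $z\in\{\pm1\}^d$ and any nonempty set $S$, the Hamming distance satisfies $\Pr(S)\Pr(\operatorname{dist}(z,S)\ge s)\le e^{-s^2/d}$. This follows from McDiarmid's inequality, applied to both tails of the distance.

The upper bound follows from (F2), by summing $p$ terms along a binary tree. A sum of $p$ terms maps $uv^\top$ to a matrix of rank at most $p$, so (F2) also gives $t_p\le e_p$.

For the remaining claims, put
$$
p=2^D,\qquad \eta=(\tau/p)^{C_1},\qquad q=\eta^{-200},
$$
where $C_1$ is a large absolute constant. Since $p/\tau\ge2$, increasing $C_1$ absorbs the other constants below. If $d\le\eta^{-100}$, then $e_q=0$ and there is nothing to prove. Assume $d>\eta^{-100}$.

**Step 1: Removing the leading Kronecker terms.** The Kronecker singular value decomposition (Van Loan and Pitsianis, 1993) gives
$$
\mathcal K[X]=\sum_ks_kA_kXB_k,\qquad \sum_ks_k^2=|\mathcal K|^2\le1.
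$$
Each factor family is orthonormal for $\langle\cdot,\cdot\rangle/d$. Testing $\mathcal K$ against $X\mapsto AXB_k$ gives, in terms of nuclear norms,
$$
s_k\langle A_k,A\rangle/d\le\|A\|_*\|B_k\|_*/d^2\le\|A\|_*/d.
$$
Thus $\|A_k\|\le1/s_k$, and likewise $\|B_k\|\le1/s_k$.

Let $\mathcal P_1$ keep the terms with $s_k>\eta$. There are at most $\eta^{-2}$ of them, and they satisfy
$$
\sum s_k\le\eta^{-1},\qquad \sum s_k\|A_k\|\|B_k\|\le\eta^{-3}.
$$
Define $\mathcal P_2$ in the same way, from the decomposition of $\mathcal K$ into terms $AX^\top B$.

The two kinds of terms are nearly orthogonal. The inner product of $X\mapsto AXB$ and $X\mapsto A'X^\top B'$ has absolute value
$$
d^{-2}\big|\operatorname{tr}(A^\top A'BB'^\top)\big|\le|A|\,|B|\,\|A'\|\|B'\|/d,
$$
and the same bound holds with the roles exchanged. In particular, $|(\mathcal P_1,\mathcal P_2)|\le\eta^{-4}/d$.

Set $\mathcal E=\mathcal K-\mathcal P_1-\mathcal P_2$ and $y=|\mathcal E|$. Since $(\mathcal P_i,\mathcal K-\mathcal P_i)=0$, we have $(\mathcal K,\mathcal E)=y^2-2(\mathcal P_1,\mathcal P_2)$. Therefore
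$$
e_q\le y\le2,\qquad \|\mathcal E\|\le3\eta^{-3},\qquad (\mathcal K,\mathcal E)\ge y^2-\eta. \tag{1}
$$
Every term $\mathcal A$ of either kind, with factors $A,B$, also satisfies
$$
|(\mathcal E,\mathcal A)|\le(\eta+\eta^{-3}/d)\,|A|\,|B|\le2\eta\,|A|\,|B|. \tag{2}
$$

**Step 2: The remainder spreads out rank-one matrices.** We claim that
$$
\mathbb E\|\mathcal E[uv^\top]\|\le4\sqrt\eta. \tag{3}
$$

For fixed matrices $M_i$ and independent standard Gaussians $g_i$, Wick's formula gives
$$
\mathbb E\Big\|\sum_ig_iM_i\Big\|_4^4=\Big\|\sum_iM_iM_i^\top\Big\|_F^2+\Big\|\sum_iM_i^\top M_i\Big\|_F^2+\sum_{i,j}\operatorname{tr}\big((M_iM_j^\top)^2\big).
$$
The last sum is at most $\sum_{i,j}\|M_iM_j^\top\|_F^2$, which equals the second term. The expectation is thus at most $2(\|M_{\rm row}\|_4^4+\|M_{\rm col}\|_4^4)$, where $M_{\rm row}$ and $M_{\rm col}$ concatenate the $M_i$ horizontally and vertically.

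Replace $u,v$ by independent $N(0,I/d)$ vectors, which can only increase the fourth moment. Apply the preceding bound once for each vector. This gives
$$
\mathbb E\|\mathcal E[uv^\top]\|_4^4\le4d^{-4}\sum_{\nu=1}^4\|T_\nu\|_4^4 .
$$
Here the $T_\nu$ arrange the numbers $\mathcal E[e_ie_j^\top]_{ab}$ into matrices with row and column indices
$$
(ai\mid bj),\qquad(aj\mid bi),\qquad(a\mid bij),\qquad(aij\mid b).
$$
Each has Frobenius norm $dy\le2d$. The first two have operator norm at most $2\eta d$, by (2). For the third, any unit vector $x$ satisfies
$$
\|T_3^\top x\|^2=\sum_b\|\mathcal E^\top[xe_b^\top]\|_F^2\le d\|\mathcal E\|^2\le(2\eta d)^2,
$$
and the fourth is symmetric. Since $\|T\|_4^4\le\|T\|^2\|T\|_F^2$, the fourth moment is at most $256\eta^2$. This proves (3).

The best rank-$p$ approximation of $\mathcal K[uv^\top]$ has nuclear norm at most $\sqrt p$. By (F2), (1) and (3),
$$
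y^2-\eta\le t_p\,y+4\sqrt{p\eta}.
$$
Hence $e_q\le y\le t_p+\tau$, which proves the rank-one test.

**Step 3: A shallow program misses the remainder.** Put $b=8/\tau$ and
$$
\varphi(X)=X(I+X^\top X/b^2)^{-1}.
$$
Then $\|\varphi(X)\|\le b/2$. Moreover, $\varphi$ is 1-Lipschitz in Frobenius norm. To see this, apply the odd 1-Lipschitz function $f(x)=x/(1+x^2/b^2)$ to the symmetric dilation of $X$. For symmetric $S,S'$ with eigenpairs $(\lambda_i,x_i)$ and $(\lambda_j',x_j')$,
$$
\|f(S)-f(S')\|_F^2=\sum_{i,j}\big(f(\lambda_i)-f(\lambda'_j)\big)^2\langle x_i,x_j'\rangle^2\le\|S-S'\|_F^2.
$$

Represent the Gaussian gradient as $G_z=\sum_iz_i\sigma_iu_iv_i^\top$. The singular values, the two Haar bases and the uniform signs $z$ are independent. Condition on everything except $z$. By (F1), (3) and Markov's inequality, with probability at least $1-e^{-d/2}-\eta^{1/4}$ we have
$$
\max_i\sigma_i\le3,\qquad \sum_i\|\mathcal E[u_iv_i^\top]\|\le4\eta^{1/4}d. \tag{4}
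$$

Fix a member $F$ of the menu. It is rational, so it is defined either nowhere or almost everywhere. We may therefore assume that it is defined at all $2^d$ matrices $G_z$.

Compare two runs of $F$. At a sum or a product, the rank of the difference is at most the sum of the ranks of the input differences. Transposes and inverses preserve this rank. Consequently, if $z,z'$ differ in at most $s$ places, then $\Phi_z=\varphi(F(G_z))$ satisfies
$$
\operatorname{rank}(\Phi_z-\Phi_{z'})\le3ps,\qquad\|\Phi_z-\Phi_{z'}\|\le b. \tag{5}
$$

Let $h(z)=\langle\Phi_z,\mathcal E[G_z]\rangle$. Pairing the two values of $z_i$ shows that $\mathbb E_z[z_i\Phi_z]$ has nuclear norm at most $3pb/2$. Under (4),
$$
\mathbb E_zh=\sum_i\sigma_i\big\langle\mathbb E_z[z_i\Phi_z],\mathcal E[u_iv_i^\top]\big\rangle\le18pb\,\eta^{1/4}d.
$$

Next take $s=d^{0.8}$. By (1), (5) and Cauchy–Schwarz,
$$
|h(z)-h(z')|\le b\sqrt{3ps}\cdot9\eta^{-3}\sqrt d+\tfrac b2\sqrt d\cdot18\eta^{-3}\sqrt s\le\eta d.
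$$
By (F3), $h$ lies within $\eta d$ of its median except with probability $4\exp(-d^{0.6})$. Since $|h|\le d^2$, its mean lies within $2\eta d$ of the median.

Put $\omega=\tau^2/64$ and take a union bound over the menu. With conditional probability at least $1-\eta$, every member satisfies
$$
\langle\varphi(F(G)),\mathcal E[G]\rangle\le(18pb\,\eta^{1/4}+3\eta)\,d\le\omega d. \tag{6}
$$

**Step 4: Conclusion.** By (F2), (1) and Chebyshev's inequality, except with probability $2\eta$,
$$
\langle\mathcal K[G],\mathcal E[G]\rangle\ge(y^2-\omega)d,\qquad|\mathcal E[G]|^2\le y^2+\omega.
$$
On the event in (F1), $|\mathcal K[G]-\varphi(\mathcal K[G])|\le27/b^2\le\tau/2$. The Lipschitz property of $\varphi$, Cauchy–Schwarz and (6) now give
$$
|F(G)-\mathcal K[G]|+\frac\tau2\ge|\mathcal K[G]-\varphi(F(G))|\ge\frac{y^2-2\omega}{\sqrt{y^2+\omega}}\ge y-3\sqrt\omega .
$$
Since $y\ge e_q$ and $3\sqrt\omega<\tau/2$, the lower bound follows. The total failure probability is at most $2e^{-d/2}+\eta^{1/4}+3\eta\le\tau$. ∎

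## B Proof of Theorem 4

Let $m=2^n$ equal $d/2$ for form (b), and $d/2048$ for forms (a) and (c). For an integer $J\ge2$, put
$$
\rho=e^{-1/J},\qquad \delta=\rho+\rho^{-1}-2\in[J^{-2},2J^{-2}].
$$
We will use $\sum_{k\in\mathbb Z}\rho^{4|k|}\le J$.

**Step 1: A chain with five positive terms.** Index $\mathbb R^m$ by $x\in\{0,1\}^n$. Let $P=\operatorname{Diag}(x_1)$ and $\Sigma=I-2P$. Let $Se_x=e_{\pi x}$, where $\pi x=(x_2,\dots,x_n,x_1)$. Define
$$
\mathcal C[X]=(I-P)X+PX\Sigma,\qquad\mathcal T[X]=S\,\mathcal C[X]\,S^\top .
$$
Both operators are orthogonal. For $0\le k\le n$,
$$
\mathcal T^k[e_xe_y^\top]=(-1)^{x_1y_1+\dots+x_ky_k}\,e_{\pi^kx}e_{\pi^ky}^\top .
$$
Thus $\mathcal T^{2n}=I$ and $\operatorname{tr}\mathcal T^n=m$. If $n\nmid k$, then $\pi^k$ has at most $\sqrt m$ fixed points. It follows that
$$
\operatorname{tr}\mathcal T^k=m^2\ \text{ if }2n\mid k,\qquad|\operatorname{tr}\mathcal T^k|\le m\ \text{ otherwise}. \tag{7}
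$$

Let $u,v\in\{\pm m^{-1/2}\}^m$. Up to signed permutations, $m\,\mathcal T^k[uv^\top]$ is a Hadamard matrix of order $2^k$ tensored with an all-ones matrix. Hence
$$
\|\mathcal T^k[uv^\top]\|=2^{-k/2}\qquad(0\le k\le n). \tag{8}
$$

Write a $2m\times2m$ matrix as $Z=\begin{pmatrix}X_1&X_2\\X_4&X_3\end{pmatrix}$. Define an orthogonal operator $\mathcal U$ and a Hessian $\mathcal H_0$ by
$$
\mathcal U(X_1,X_2,X_3,X_4)=(X_4,\ \mathcal C[X_1],\ SX_2,\ X_3S^\top),\qquad\mathcal H_0=(2+\delta)I-\mathcal U-\mathcal U^\top .
$$
Then
$$
\begin{aligned}
\langle Z,\mathcal H_0[Z]\rangle={}&\|(I-P)(X_2-X_1)\|_F^2+\|P(X_2-X_1\Sigma)\|_F^2+\|X_4-X_3S^\top\|_F^2\\
&+\|X_3-SX_2\|_F^2+\|X_1-X_4\|_F^2+\delta\|Z\|_F^2 .
\end{aligned}
$$
Each of the first five summands has the form $\|AZB\|_F^2$, so it contributes one Kronecker product with positive semidefinite factors. The left factors of the first three are projections that sum to $I$. We absorb the last summand by adding $\delta I$ to their right factors. Thus $\mathcal H_0[Z]=\sum_{k=1}^5A_kZB_k$ has form (b), and all its factors have norm at most $3$.

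The spectrum of $\mathcal H_0$ lies in $[\delta,5]$, and direct multiplication verifies
$$
\mathcal H_0^{-1}=\frac1{\rho^{-1}-\rho}\sum_{j\in\mathbb Z}\rho^{|j|}\,\mathcal U^j. \tag{9}
$$
Only powers divisible by four map a block to itself. On the block $X_1$ we have $\mathcal U^4=\mathcal T$, and on each other block $\mathcal U^4$ is conjugate to $\mathcal T$. By (7), $\operatorname{tr}\mathcal H_0^{-1}\le CJm^2$ whenever $J\le n$.

**Step 2: Reduction to three terms or three layers.** Fix distinct $a_0,\dots,a_5\in[1/2,3/4]$. The matrix
$$
\Omega_{ij}=(1-a_ia_j)^{-1}=\sum_{l\ge0}a_i^la_j^l
$$
is positive definite, by the Vandermonde determinant. Choose an $\Omega$-orthonormal basis $w_0,\dots,w_5$ of $\mathbb R^6$ in which $w_0$ has positive entries. For a small absolute constant $\gamma>0$, the matrices
$$
Q_i=w_{0,i}I+\gamma\sum_{k=1}^5w_{k,i}A_k,\qquad Q'_j=w_{0,j}I-\gamma\sum_{k=1}^5w_{k,j}B_k
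$$
are positive definite. Orthonormality gives
$$
\sum_{i,j}\Omega_{ij}Q_iZQ_j'=Z-\gamma^2\mathcal H_0[Z].
$$

Put $M=[Q_0^{1/2},\dots,Q_5^{1/2}]$, define $M'$ likewise from the $Q_j'$, and let $E_0=\operatorname{Diag}(a_0I,\dots,a_5I)$. With $\mathcal M[V]=MVM'^\top$ and $\mathcal D[V]=V-E_0VE_0$, the last identity reads
$$
I-\mathcal M\mathcal D^{-1}\mathcal M^\top=\gamma^2\mathcal H_0. \tag{10}
$$
The spectrum of $\mathcal D$ lies in $[7/16,3/4]$. Since $\mathcal H_0\succ0$, (10) implies $\|M\|\|M'\|\le\sqrt3/2$. Rescale $M$ and $M'$ reciprocally so that both have norm at most one.

*Form (a).* Take the following $14m\times14m$ matrices, padded with zeros to size $d$:
$$
E=\begin{pmatrix}0&0\\0&E_0\end{pmatrix},\qquad N=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},\qquad N'=\begin{pmatrix}0&M'\\M'^\top&0\end{pmatrix}.
$$
The operator $\mathcal H[Y]=Y-EYE-NYN'$ splits into three invariant parts.

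- On the two diagonal blocks of $Y$, it is $\begin{pmatrix}I&-\mathcal M\\-\mathcal M^\top&\mathcal D\end{pmatrix}$. Its Schur complement is (10).
- On the two off-diagonal blocks, it is within $\sqrt3/2$ of the identity.
- On the padding, it is the identity.

The operator $\mathcal H-I$ has norm at most one and rank at most $(14m)^2$. Therefore
$$
1-\xi(1)\le\frac{(14m)^2}{d^2-(14m)^2}<0.01.
$$
In the standard basis, only $N$ and $N'$ have off-diagonal entries. Hence $1-\eta_{\rm sd}\le14m/d<0.01$ for both families.

*Form (c).* Let $\mathcal J[V]=E_0^{1/2}VE_0^{1/2}$, pad the factors of $\mathcal M$ and $\mathcal J$ with zeros, and take
$$
\mathcal H=\begin{pmatrix}I&-\mathcal M&0\\-\mathcal M^\top&I&-\mathcal J\\0&-\mathcal J&I\end{pmatrix}.
$$
Eliminating the third layer produces $\mathcal D$ on the second. Eliminating the second then produces (10).

In both forms, elimination writes $\mathcal H=\mathcal L(\gamma^2\mathcal H_0\oplus\mathcal N)\mathcal L^\top$. Here $\mathcal N\succ0$, and $\mathcal L^{\pm1},\mathcal N^{\pm1}$ have norm at most $C$. All three forms therefore satisfy
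$$
cJ^{-2}I\preceq\mathcal H\preceq5I,\qquad\operatorname{tr}\mathcal H^{-1}\le CJd^2\quad\text{if }J\le n. \tag{11}
$$
By (9) and (10), the compression of $\mathcal H^{-1}$ to the top-left $m\times m$ corner of the first layer is
$$
\mathcal R=\beta J\sum_{k\in\mathbb Z}\rho^{4|k|}\mathcal T^k,\qquad c\le\beta\le C. \tag{12}
$$

**Step 3: The inverse needs exponentially many terms.** Let $K$ be an integer with $J\le K\le n/2$, and put $\theta=e^{-4K/J}$. For any fixed $a>0$, both $J$ and $1/\theta$ are at most $2^{aK}$ once $J$ is large enough. We use this for finitely many absolute values of $a$.

Let $X=uv^\top$, with $u,v$ independent and uniform on $\{\pm m^{-1/2}\}^m$, and let $\mathcal S=\sum_{k=K+1}^{K+J}\mathcal T^k$. By (7) and (12),
$$
\mathbb E\langle\mathcal R[X],\mathcal S[X]\rangle=\frac{\operatorname{tr}(\mathcal R\mathcal S)}{m^2}\ge\beta J^2\Big(e^{-4}\theta-\frac Jm\Big)\ge cJ^2\theta,
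$$
and
$$
\mathbb E\|\mathcal S[X]\|_F^2\le J+J^2/m\le2J.
$$

Let $\widehat X$ be a best approximation of $\mathcal R[X]$ with rank at most $q=2^{K/2}$. Its nuclear norm is at most $\sqrt q\,\|\mathcal R\|\le CJ^22^{K/4}$. By (8), $\|\mathcal S[X]\|\le3\cdot2^{-K/2}$. Hence
$$
|\langle\widehat X,\mathcal S[X]\rangle|\le CJ^22^{-K/4},
$$
which is negligible compared with $J^2\theta$. Cauchy–Schwarz yields
$$
\mathbb E\|\mathcal R[X]-\widehat X\|_F^2\ge cJ^3\theta^2 .
$$

Let $\mathcal K$ be the first-layer diagonal block of $\mathcal H^{-1}$, divided by $C_2J^2$ so that $\|\mathcal K\|\le1$. Any sum of at most $q$ terms maps $X$ to a matrix of rank at most $q$. Restricting to the corner loses only the constant factor $m/d$. Thus, for a small absolute constant $c_1$,
$$
e_q(\mathcal K)\ge2\tau,\qquad\tau:=c_1\theta/\sqrt J. \tag{13}
$$

**Step 4: The depth bound.** Choose
$$
J=\Big\lfloor\min\big\{\sqrt{\kappa/C_3},\ n/2\big\}\Big\rfloor,\qquad K=\Big\lfloor\min\big\{\tfrac J{16}\ln(1/\varepsilon),\ n/2\big\}\Big\rfloor .
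$$
By (11), a large $C_3$ makes the condition number at most $\kappa$. The hypotheses ensure that $J$ is large, $K\ge J$, $K\ge cL$ and $\theta^2\ge\sqrt\varepsilon$. The Hessian does not depend on $\varepsilon$.

In form (c), condition on the second and third gradients. Their contribution to the first layer of $Y^\star$ is then a constant, which one more gate subtracts from the output. In every form, another gate divides the output by $C_2J^2$.

If the depth $D$ is at most a small constant times $K$, then $(2^{D+2}/\tau)^C\le2^{K/2}$. Theorem 1, (11) and (13) show that, with probability at least $1-\tau\ge0.995$, every member of the menu satisfies
$$
\langle F-Y^\star,\mathcal H[F-Y^\star]\rangle\ge cJ^{-2}\cdot J^4\tau^2d\ge cJ\theta^2d.
$$
By (11) and Markov's inequality, $\langle G,\mathcal H^{-1}[G]\rangle\le CJd$ with probability at least $0.995$. On both events,
$$
\operatorname{err}\ge c\theta^2\ge c\sqrt\varepsilon>\varepsilon.
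$$
This proves part 1.

For part 2, we may assume $\varepsilon\ge1/d$, since raising $\varepsilon$ to this value leaves $L$ unchanged. Then $\log(1/\varepsilon)\le L$. Apply Proposition 2 with $\zeta=\sqrt\varepsilon/20$, so that $\log\ell=O(\log(L+\log\Gamma))$. For a small enough constant in the hypothesis, the resulting programs form a menu to which part 1 applies at accuracy $4\varepsilon$.

With probability at least $0.99$, we have $\|G\|_F^2\ge d/2$, and hence $\langle G,\mathcal H^{-1}[G]\rangle\ge d/10$. The simulation error has squared $\mathcal H$-norm at most $15d\zeta^2\le\varepsilon d/10$. A $\Gamma$-bounded run with $\operatorname{err}\le\varepsilon$ would then give a member of the menu with $\operatorname{err}\le4\varepsilon$. By part 1, this has probability at most $0.01$. ∎

## C Proofs of Supporting Results

### C.1 Proof of Proposition 2

Put $\zeta'=\zeta(5\Gamma^2)^{-D-1}$. We first approximate
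$$
x^{-\alpha}=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\frac{t^{-\alpha}}{x+t}\,dt \tag{14}
$$
on $[1/(2\Gamma),2\Gamma]$. Let $w(x)=\prod_s(x+s)^\nu$, where $s$ ranges over the powers of two in $[1/(4\Gamma),2\Gamma]$. Let $r(x)=w(-x)/w(x)$. Then $|r|\le1$ on $[0,\infty)$, and $|r|\le3^{-\nu}$ on the interval.

Multiply the integrand of (14) by $1-r(x)r(t)$. The polynomial $w(x)w(t)-w(-x)w(-t)$ is divisible by $x+t$, so the resulting function is a polynomial of degree below $\deg w$, divided by $w(x)$. Its error is at most $2\Gamma\,3^{-\nu}$, which is below $\zeta'$ for some $\nu=O(\ell)$. Its degree is $O(\ell^2)$, so repeated squaring and balanced summation evaluate it in depth $O(\log\ell)$.

Replace each root gate by this function, applied to the symmetrized argument. Replace each trace gate by its true value, rounded to a multiple of $\zeta'$. There are $O(2^D)$ gates, so the rounded values have $2^{O(2^D\ell)}$ possibilities. Each possibility defines one matrix program.

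While errors are at most $1/(2\Gamma)$, each gate amplifies them by at most $4\Gamma^2$ and adds at most $\zeta'$. For inverses and roots, this follows from the resolvent identity and (14). By induction, the error at depth $j$ is at most $(5\Gamma^2)^j\zeta'$, which is below both $\zeta$ and $1/(2\Gamma)$. ∎

### C.2 Proof of Theorem 3

Scale $\mathcal H$ so that $I\preceq\mathcal H\preceq\kappa I$.

**Commuting factors.** In the common eigenbases, $\mathcal H$ multiplies entry $(i,j)$ by $\Lambda_{ij}\in[1,\kappa]$, and $\operatorname{rank}\Lambda\le r$. Among the columns of $\Lambda$, choose a basis of maximal volume. Cramer's rule gives
$$
\Lambda_{ij}=\sum_ka_{ik}b_{jk},\qquad |a_{ik}|\le\kappa,\qquad |b_{jk}|\le1,
$$
with at most $r$ summands.

Let $S=\lceil\log_2(2r\kappa)\rceil$. Approximate $b_{jk}$ within $2^{-S}$ by $\sum_{s=1}^S2^{-s}z_{jks}$, where $z_{jks}=\pm1$. This produces a matrix $\widetilde\Lambda$ with $|\widetilde\Lambda_{ij}-\Lambda_{ij}|\le1/2$ and
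$$
e^{-t\widetilde\Lambda_{ij}}=\prod_{k,s}\Big(\cosh(t2^{-s}a_{ik})-\sinh(t2^{-s}a_{ik})\,z_{jks}\Big).
$$
Entrywise multiplication by one factor has the form $X\mapsto D_1X-D_2XD_3$ with diagonal constants. Hence $O(rS\log\kappa)$ gates implement the operator $\mathcal P$ that multiplies entry $(i,j)$ by
$$
p_{ij}=\sum_{l=0}^{\lceil\log_2\kappa\rceil}2^{-l}e^{-2^{-l}\widetilde\Lambda_{ij}} .
$$

Write $x_l=2^{-l}\Lambda_{ij}$. One of these numbers lies in $[1/2,1]$, so
$$
\tfrac15\le\sum_lx_le^{-3x_l/2}\le\Lambda_{ij}p_{ij}\le\sum_lx_le^{-x_l/2}\le6.
$$
The iteration $Y\leftarrow Y+\mathcal P[G-\mathcal H[Y]]/6$ therefore contracts every error coordinate by a factor of at most $29/30$. Starting from zero, $O(\log(1/\varepsilon))$ iterations suffice.

**Two terms.** Let $\bar A=(A_1\operatorname{tr}B_1+A_2\operatorname{tr}B_2)/d$. Its spectrum lies in $[1,\kappa]$, because $x^\top\bar Ax$ is the average over $j$ of $\langle xe_j^\top,\mathcal H[xe_j^\top]\rangle$. Define $\bar B$ symmetrically, and substitute $Y=\bar A^{-1/2}\widetilde Y\bar B^{-1/2}$.

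The two new left factors have a linear combination equal to $I$, so they commute. The same holds on the right. The new condition number is at most $\kappa^3$, and the commuting case applies.

**Two layers.** A positive definite block $X\mapsto AXB$ can be written with symmetric positive definite factors. The second layer can therefore be eliminated exactly with $O(1)$ gates. The Schur complement has two Kronecker terms with symmetric factors, and condition number at most $\kappa$. Solve the reduced problem and substitute back. Its initial loss gap is at most the original gap, so the relative loss is at most $\varepsilon$. ∎

### C.3 Proof of Theorem 5

Use form (a) with $J=\lfloor\sqrt{\kappa/C_3}\rfloor$. Neither (12) nor the spectral bounds in (11) require $J\le n$.

Let $\kappa'$ be the ratio in the theorem, and scale $\mathcal P$ so that $\mathcal H^{-1}/\kappa'\preceq\mathcal P\preceq\mathcal H^{-1}$. Its compression $\mathcal P_0$ to the $m\times m$ corner satisfies $\mathcal R/\kappa'\preceq\mathcal P_0\preceq\mathcal R$.

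The eigenvalues of $\mathcal T$ are $e^{\mathrm i\pi l/n}$ for $-n<l\le n$. By (7) and Fourier inversion, each has multiplicity within $m$ of $m^2/(2n)$. By (12), the corresponding eigenvalue of $\mathcal R$ is
$$
\frac{\beta J(1-\rho^8)}{|1-\rho^4e^{\mathrm i\pi l/n}|^2}\asymp\frac1{J^{-2}+(l/n)^2}.
$$
The projections $\Pi_\pm=(I\pm\mathcal T^n)/2$ select even and odd $l$, respectively. Therefore
$$
\operatorname{tr}(\mathcal P_0\Pi_+)\ge\frac{cJ^2m^2}{n\kappa'},\qquad\operatorname{tr}(\mathcal P_0\Pi_-)\le Cnm^2.
$$

Let $X=uv^\top$ be as in Step 3 of Appendix B. The matrix $\mathcal P_0[X]$ has rank at most $\sqrt d$ and Frobenius norm at most $CJ^2$. By (8) and $J^2\le d^{1/4}$,
$$
\operatorname{tr}(\mathcal P_0\Pi_+)-\operatorname{tr}(\mathcal P_0\Pi_-)=m^2\,\mathbb E\langle\mathcal P_0[X],\mathcal T^n[X]\rangle\le Cm^2\,\frac{d^{1/4}J^2}{\sqrt m}\le Cm^2 .
$$
Together, the three bounds give $\kappa'\ge cJ^2/n^2\ge c\kappa/\log^2d$. ∎
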